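# A Short Proof of the Approximation Schemes for the Min-Max Starting Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of n jobs is to be divided among m identical machines, each of which runs its jobs in the order of the sequence, so that the latest starting time is as small as possible. Epstein and Tassa proved that this off-line problem has a polynomial time approximation scheme when m is part of the input. We give a short, self-contained proof of their theorem. It uses one dynamic program, which reads the jobs in their given order and lets small jobs wait until some machine receives its last job. Its correctness rests on a single induction. When m is constant, the same algorithm is a fully polynomial time approximation scheme.

## 1 Introduction

Suppose that n lorries hold numbered tickets for a depot with m loading bays. The loading times are known, and each bay serves the lorries sent to it in ticket order. The waiting yard can be locked once every lorry has entered a bay. How should the lorries be divided among the bays so that this happens as early as possible? The last lorry of a bay costs nothing, however long it takes to load, but the tickets restrict which lorry can be last.

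This is the min-max starting time problem. Epstein and van Stee [3] introduced it in an on-line setting. The off-line problem is strongly NP-hard. Epstein and Tassa [4, 5] gave a polynomial time approximation scheme (PTAS) for it, that is, a (1+ε)-approximation algorithm that runs in polynomial time for every fixed ε > 0. For constant m they also gave a fully polynomial scheme (FPTAS), whose running time is polynomial in 1/ε as well.

Their PTAS, which is the only one we know of for this problem, has several stages. After breaking ties and guessing the largest job that is not last on its machine, it rounds the large jobs and replaces the small ones by artificial jobs. Two rearrangement arguments carry schedules to the new instance and back while respecting the order. A further lemma reduces the choices of the m last jobs to polynomially many. For each choice, a constrained makespan problem is solved as a path problem in a layered graph.

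Related schemes are known for makespan minimization when each job comes with a set of permitted machines, and these sets form a chain [9], are nested [8, 2], or are paths to the root of a tree [11, 2]. In our problem the permitted sets are not given, since they depend on the choice of the last jobs. Balogh, Epstein and Levin [1] give an asymptotic scheme for the dual problem, in which the deadline is fixed and the number of machines is minimized.

In this paper we reprove the theorem of Epstein and Tassa without artificial jobs, rearrangement arguments or a separate enumeration of the last jobs. We read the jobs in order and let the small ones wait in a pool. Just before a machine receives its last job, we fill it from the pool. The pool contains only earlier jobs, so the order constraint holds automatically. Among partial schedules that have the same rounded loads on their unfinished machines, it suffices to keep one with the least work in its pool. Counting these partial schedules in two ways gives both the PTAS and the FPTAS.

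The tools come from earlier work on the makespan. Guessing a deadline, rounding the large jobs and adding the small ones greedily is the method of Hochbaum and Shmoys [7]. Dynamic programming over machine loads goes back to Sahni [10], and Gehrke et al. [6] record the number of machines with each rounded load, as we do. Closest to our pool is the scheme of Schwarz [11], which passes unscheduled jobs on to later machines and lets one small job overflow each machine. Our contribution is to combine these tools so that the last jobs are chosen, and the actual small jobs are placed, in the same pass.

We now define the problem formally. The input consists of jobs 1, …, n with positive rational sizes p_1, …, p_n, and machines M_1, …, M_m, where m < n. An *assignment* is a map A : {1, …, n} → {1, …, m}. The job of largest index on M_k is its *final* job, denoted f_k. It starts at time F_k, the total size of the other jobs on M_k. For an empty machine we put f_k = ∞ and F_k = 0. The cost of A is T(A) = max_k F_k, and T^o denotes the minimum cost. A rough estimate of T^o will start our search.

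**Proposition 1.** *Let P be the m-th largest of p_1, …, p_{n−1}, counted with multiplicity. Then P ≤ T^o ≤ nP.*

*Proof.* Job n is always final, so one of the m largest other jobs is not final. Hence T^o ≥ P. For the upper bound, give each of the m−1 largest among jobs 1, …, n−1 a machine of its own, and put all remaining jobs on the last machine. Every non-final job then has size at most P. ∎

Section 2 contains the algorithm and its complete analysis.

## 2 A Polynomial Time Approximation Scheme

Given 0 < ε ≤ 1, put q = ⌈1/ε⌉. Replacing ε by 1/q only strengthens the guarantee, so we assume ε = 1/q. The algorithm tries several deadlines D > 0, and the following definitions refer to one such deadline.

### Rounding the large jobs

Job i is *small* if p_i < εD and *large* otherwise. The *weight* w_i of a small job is p_i. The weight of a large job is p_i rounded down to a multiple of ε²D. Since εD is such a multiple, a large job has weight at least εD, and it loses less than ε²D in the rounding. Thus every job satisfies

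  w_i ≤ p_i ≤ (1+ε) w_i.  (1)

The *load* of a machine is the total weight of its jobs.

### Postponing the small jobs

A *state* is a partial assignment in which every machine is marked *open* or *closed*, together with a *pool* of small jobs that have been read but not yet assigned. Initially all machines are open and empty, and the pool is empty. When job i is read, a state may be extended by any one of the following moves.

- **Wait** (if i is small). Add i to the pool.
- **Place** (if i is large). Put i on an open machine, provided that the resulting load is at most D.
- **Close** (for any i). Choose an open machine. While its load is below D and the pool is nonempty, transfer the earliest job of the pool to it. Then put i on this machine and mark it closed.

The *profile* of a state is the multiset of the loads of its open machines. Its *backlog* is the total size of the small jobs in its pool.

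### The algorithm

**The Main Loop.** Run the core algorithm with D = P, (1+ε)P, (1+ε)²P, …, and output the first assignment that it returns.

**The Core Algorithm.**

1. Let L_0 consist of the initial state.
2. For i = 1, …, n, apply every possible move for job i to every state in L_{i−1}. For each profile that arises, keep one state of least backlog. The kept states form L_i.
3. If some state in L_n has an empty pool, return its assignment. Otherwise report failure.

### Performance estimates

**Proposition 2.** *Any assignment returned by the core algorithm has cost at most (1+ε)²D.*

*Proof.* An open machine has load at most D. On a closed machine, the job that closed it is final, because all its other jobs were read earlier. These other jobs weigh at most (1+ε)D in total, since a transfer from the pool occurs only at a load below D and adds less than εD. Now apply (1). ∎

**Proposition 3.** *If D ≥ T^o, the core algorithm returns an assignment.*

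*Proof.* Fix an assignment A with T(A) ≤ D, and let f_k and F_k refer to A. For 0 ≤ i ≤ n, consider the machines with f_k > i, and the jobs among 1, …, i that A puts on them. Let s_i be the total size of the small ones among these jobs. Let π_i be the multiset that lists, for each of these machines, the total weight of the large ones on it. We claim that

  L_i contains a state with profile π_i and backlog at most s_i.  (2)

Only empty machines have f_k > n, so s_n = 0, and the case i = n of (2) proves the proposition.

The claim holds for i = 0. Let X be a state that satisfies it for i−1. It suffices to find a move from X that gives profile π_i and backlog at most s_i, since Step 2 then keeps a state with the same profile and no larger backlog.

Let k = A(i). Let ℓ and σ be the total weights of the large and of the small jobs, respectively, that precede i on M_k in A. Since f_k > i−1, the number ℓ occurs in π_{i−1}. Hence X has an open machine M of load ℓ. There are three cases.

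- *Job i is small and not final in A.* Let it wait. The profile remains π_{i−1} = π_i, and the backlog is at most s_{i−1} + p_i = s_i.

- *Job i is large and not final in A.* Place it on M, which is allowed because ℓ + w_i ≤ F_k ≤ D. One entry ℓ of the profile becomes ℓ + w_i, which gives π_i. The backlog is unchanged, and s_i = s_{i−1}.

- *Job i is final in A.* Close M with it. One entry ℓ leaves the profile, which gives π_i. Here s_i = s_{i−1} − σ and ℓ + σ ≤ F_k ≤ D. If the move empties the pool, the backlog is 0 ≤ s_i. Otherwise the transfers raised the load of M to at least D. The backlog therefore fell by at least D − ℓ ≥ σ, and it is at most s_i.

This proves (2). ∎

**Theorem 1.** *The algorithm performs at most N · (nq)^{O(1)} arithmetic operations, where q = ⌈1/ε⌉, the exponent O(1) is an absolute constant, and*

  N = min{ (m+1)^{q²+1}, (q²+2)^m }.

*Its running time is thus polynomial in n and m for fixed ε, and polynomial in n and 1/ε for fixed m.*

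*Proof.* An open machine holds only large jobs, so its load is one of the q²+1 multiples of ε²D in [0, D]. A profile is determined by the number of open machines with each load. It is also determined by listing, for each machine, either its load or the word "closed". Hence there are at most N profiles, and |L_i| ≤ N.

A state has at most 2m moves. Each of the n rounds of Step 2 therefore builds at most 2mN states of size O(n) and sorts them by profile and backlog. Since m < n and log N ≤ m log(q²+2), this takes N · (nq)^{O(1)} operations. By Propositions 1 and 3, the main loop makes at most 2 + log_{1+ε} n = O(q log n) calls. All numbers that occur have length polynomial in q and the input length. ∎

**Theorem 2.** *For every 0 < ε ≤ 1, the algorithm outputs an assignment A with T(A) ≤ (1+7ε)T^o.*

*Proof.* Let D be the deadline at which the main loop stops. Either D = P ≤ T^o, or the core algorithm failed at D/(1+ε), in which case D/(1+ε) < T^o by Proposition 3. In both cases D ≤ (1+ε)T^o. Proposition 2 now gives T(A) ≤ (1+ε)³T^o ≤ (1+7ε)T^o. ∎

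Run with ε/7 in place of ε, the algorithm is therefore a PTAS when m is part of the input, and an FPTAS when m is constant.

## 3 Concluding Remarks

The small jobs need no rounding because the induction requires only an inequality for the backlog. A closing machine either empties the pool or takes at least as much small work as its counterpart in an optimal assignment. The overflow of at most one small job stays on that machine, so errors do not accumulate along the sequence.

The uniform grid of loads is what allows one algorithm to serve as both schemes. Its price is an exponent of order ε^{−2} in the PTAS, whereas the geometric grid of [4] leads to an exponent of order ε^{−1} log(1/ε). In Theorem 1 that exponent applies only to m, and the degree in n does not depend on ε.

## References

1. J. Balogh, L. Epstein, and A. Levin. More on ordered open end bin packing. arXiv:2010.07119, 2020.
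2. L. Epstein and A. Levin. Scheduling with processing set restrictions: PTAS results for several variants. *International Journal of Production Economics*, 133(2):586–595, 2011.
3. L. Epstein and R. van Stee. Minimizing the maximum starting time on-line. In *Proc. ESA 2002*, pages 449–460, 2002.
4. L. Epstein and T. Tassa. Approximation schemes for the min-max starting time problem. In *Proc. MFCS 2003*, LNCS 2747, pages 408–418. Springer, 2003.
5. L. Epstein and T. Tassa. Approximation schemes for the min-max starting time problem. *Acta Informatica*, 40:657–674, 2004. Journal version of [4].
6. J. C. Gehrke, K. Jansen, S. E. J. Kraft, and J. Schikowski. A PTAS for scheduling unrelated machines of few different types. Report 1506, Institut für Informatik, Christian-Albrechts-Universität zu Kiel, 2015.
7. D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34(1):144–162, 1987.
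8. G. Muratore, U. M. Schwarz, and G. J. Woeginger. Parallel machine scheduling with nested job assignment restrictions. *Operations Research Letters*, 38(1):47–50, 2010.
9. J. Ou, J. Y.-T. Leung, and C.-L. Li. Scheduling parallel machines with inclusive processing set restrictions. *Naval Research Logistics*, 55(4):328–338, 2008.
10. S. Sahni. Algorithms for scheduling independent tasks. *Journal of the ACM*, 23:116–127, 1976.
11. U. M. Schwarz. A PTAS for scheduling with tree assignment restrictions. arXiv:1009.4529, 2010.
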